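# On a short proof of the bi-Lipschitz stability of complex generalized phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Zhuang's theorem that every phase retrievable finite family of Hermitian matrices on $\mathbb{C}^n$ defines a bi-Lipschitz measurement map for the nuclear norm metric. One application of the spectral theorem gives both optimal constants and the positivity of the lower one. We deduce the known bounds for square roots of positive semidefinite measurements, and for affine measurements whose lifted family is phase retrievable.

**MSC:** 42C15

**Keywords:** Generalized phase retrieval; Bi-Lipschitz; Spectral theorem

## 1 Introduction

Detectors in crystallography and optics [10] and in quantum tomography [8] record quadratic functions of a signal, and phase retrieval is the task of recovering the signal from such data. Balan, Casazza and Edidin [3] formulated the problem for frames. Wang and Xu [13] allowed arbitrary Hermitian measurement matrices, which is called generalized phase retrieval (GPR). Affine measurements were studied in [7], and generalized affine phase retrieval (GAPR) in [9]. For finite frames, uniqueness of recovery implies Lipschitz stability [2, 5, 6], and Balan [2] expressed the constants in the complex case through eigenvalues of a real matrix $R(\xi)$. Zhuang [14, Theorem 2.3] extended this result to complex GPR. That is the theorem we reprove.

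The proof in [14] passes through a list of equivalent conditions. It uses an injectivity criterion from [13], two lemmas from [2] on symmetric outer products, and trace identities for realified matrices. Shorter arguments have appeared since. Balan and Dock [4, Proposition 4.1] obtain a positive lower constant by a topological argument, and compute constants separately. Needell, Plan, Szczepanski and Yılmaz [11, Theorems 1.8 and 1.11] reduce stability to orthogonal pairs, as Alharbi et al. [1] had done for frame magnitudes, and deduce that some positive constant exists in finite dimensions.

The closest work, and the shortest route to the optimal constants that we know, is that of Peng, Han and Huang [12, Theorem 2.1 and Corollary 2.3]. They treat rank-one measurements, but their reduction extends readily to Hermitian ones. They choose an optimal relative phase, quote from [4] the identity

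$$
\|xx^*-yy^*\|_1=\min_{|\alpha|=1}\|x-\alpha y\|\cdot\max_{|\alpha|=1}\|x-\alpha y\|, \tag{1.1}
$$

and then normalize the sum and the difference of the two signals separately. Orthogonal pairs appear at the end, as a corollary.

We take the orthogonal pair as the starting point and read it off from the eigenvectors of $xx^*-yy^*$. Identity (1.1) amounts to computing the eigenvalues of this matrix, whereas we need only their signs. The choice of phase and the separate normalizations then disappear as well. The theorem is not new, and neither are the ingredients: the spectral decomposition is used for injectivity in [5, 13] and in the lemmas of [2], the change of variables in our second step occurs in [12], and the use of compactness is standard. Our contribution is this shorter arrangement of them, which uses no result from the phase retrieval literature.

We write $\langle x,y\rangle=y^*x$, and $H_n(\mathbb{C})$ for the $n\times n$ Hermitian matrices. The nuclear norm $\|T\|_1$ of $T\in H_n(\mathbb{C})$ is the sum of the absolute values of its eigenvalues, and $\|T\|$ is its operator norm. A family $A=\{A_j\}_{j=1}^m\subset H_n(\mathbb{C})$ has the measurement map

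$$
M_A(x)=(x^*A_jx)_{j=1}^m,\qquad x\in\mathbb{C}^n.
$$

The family is *phase retrievable* if $M_A(x)=M_A(y)$ forces $x=\alpha y$ with $|\alpha|=1$, or equivalently $xx^*=yy^*$. When every $A_j$ is positive semidefinite, $\sqrt{M_A}$ denotes the entrywise square root of $M_A$. We use the distances

$$
d(x,y)=\|x-y\|,\qquad d_1(x,y)=\min_{|\alpha|=1}\|x-\alpha y\|,\qquad d_2(x,y)=\|xx^*-yy^*\|_1.
$$

For matrices $B_j\in\mathbb{C}^{r_j\times n}$ and vectors $b_j\in\mathbb{C}^{r_j}$, put

$$
M_{B,b}(x)=\big(\|B_jx+b_j\|^2\big)_{j=1}^m.
$$

The pair $(B,b)$ is *affine phase retrievable* if this map is injective on $\mathbb{C}^n$.

Section 2.1 proves the main theorem and derives from it the other GPR stability results of [14, Sect. 2]. Section 2.2 treats GAPR when the lifted family is phase retrievable. We do not discuss the Cramér–Rao bounds of [14].

## 2 Bi-Lipschitz stability

Real coordinates are needed to state the constants. Let $\mathbf{j}(z)=(\Re z,\Im z)\in\mathbb{R}^{2n}$, so that $\mathbf{j}(w)^T\mathbf{j}(z)=\Re\langle z,w\rangle$. Let $J$ be the matrix with $J\mathbf{j}(z)=\mathbf{j}(iz)$. For $\xi=\mathbf{j}(u)$, define the positive semidefinite matrix

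$$
R(\xi)=\sum_{j=1}^m\mathbf{j}(A_ju)\,\mathbf{j}(A_ju)^T,
$$

with eigenvalues $a_1(\xi)\ge\dots\ge a_{2n}(\xi)$. This is the matrix $R(\xi)$ of [14], and $a_1(\xi)=\|R(\xi)\|$. For $\eta=\mathbf{j}(v)$, the definition reads

$$
\eta^TR(\xi)\eta=\sum_{j=1}^m\big(\Re(v^*A_ju)\big)^2. \tag{2.1}
$$

The right side vanishes at $v=iu$, because $u^*A_ju$ is real. Hence $R(\xi)J\xi=0$. For $\xi\ne0$, the eigenvalues of $R(\xi)$ on the invariant hyperplane $(J\xi)^\perp$ are therefore $a_1(\xi),\dots,a_{2n-1}(\xi)$.

### 2.1 Stability of GPR

The following is [14, Theorem 2.3], together with the optimality of its constants.

**Theorem 2.1** *Let $A=\{A_j\}_{j=1}^m\subset H_n(\mathbb{C})$, and set*

$$
A_0=\sqrt{\min_{\|\xi\|=1}a_{2n-1}(\xi)},\qquad B_0=\sqrt{\max_{\|\xi\|=1}\|R(\xi)\|}.
$$

*Then, for all $x,y\in\mathbb{C}^n$,*

$$
A_0\,d_2(x,y)\le\|M_A(x)-M_A(y)\|\le B_0\,d_2(x,y), \tag{2.2}
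$$

*and each bound is attained by a pair with $d_2(x,y)=1$. Moreover, $A_0>0$ if and only if $A$ is phase retrievable. In that case $a_{2n-1}(\xi)$ is the smallest nonzero eigenvalue of $R(\xi)$ for every unit vector $\xi$.*

*Proof* The quadratic form of $T=xx^*-yy^*$ is nonpositive on $x^\perp$ and nonnegative on $y^\perp$. These subspaces have codimension at most one, so $T$ has at most one positive and at most one negative eigenvalue, counted with multiplicity. By the spectral theorem, there are vectors $e,f$, possibly zero, with

$$
T=ee^*-ff^*,\qquad e\perp f,\qquad \|T\|_1=\|e\|^2+\|f\|^2. \tag{2.3}
$$

Also $M_A(x)-M_A(y)=(\operatorname{Tr}(A_jT))_j=M_A(e)-M_A(f)$. By homogeneity, the best constants in (2.2) are thus the minimum and the maximum of $\|M_A(e)-M_A(f)\|$ on the compact set

$$
K=\{(e,f):\ e\perp f,\ \|e\|^2+\|f\|^2=1\},
$$

on which $d_2=1$. If $A$ is phase retrievable, this continuous function has no zero on $K$, so its minimum is positive. Conversely, a positive lower constant makes $M_A(x)=M_A(y)$ imply $xx^*=yy^*$.

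To evaluate the two extrema, make the invertible substitution $\xi=\mathbf{j}(e+f)$, $\eta=\mathbf{j}(e-f)$. Then

$$
\|\xi\|^2,\ \|\eta\|^2=\|e\|^2+\|f\|^2\pm2\Re\langle e,f\rangle,\qquad \eta^TJ\xi=2\Im\langle e,f\rangle,
$$

so $K$ becomes the set of pairs of unit vectors with $\eta\perp J\xi$. Since $\Re\big((e-f)^*A_j(e+f)\big)=e^*A_je-f^*A_jf$, formula (2.1) gives

$$
\|M_A(e)-M_A(f)\|^2=\eta^TR(\xi)\eta .
$$

For fixed $\xi$, the minimum and maximum of this form over unit vectors $\eta\perp J\xi$ are $a_{2n-1}(\xi)$ and $a_1(\xi)$. Letting $\xi$ vary gives $A_0^2$ and $B_0^2$. The last assertion follows from $a_{2n}(\xi)=0$. ∎

The proof of the main theorem is now complete, and the rest of the paper consists of consequences. The usual formulas for the nuclear norm are among them. For $T$ as in (2.3), we have $\|T\|_1^2=2\operatorname{Tr}(T^2)-(\operatorname{Tr}T)^2$. With $u=x+y$ and $v=x-y$, we also have $T=[\![u,v]\!]:=\frac12(uv^*+vu^*)$. Evaluating the traces in both sets of variables yields

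$$
d_2^2(x,y)=(\|x\|^2+\|y\|^2)^2-4|\langle x,y\rangle|^2=\|u\|^2\|v\|^2-(\Im\langle u,v\rangle)^2. \tag{2.4}
$$

Next we recover the equivalences of [14, Theorem 2.2], which precede the main theorem in that paper. Let $S^{1,1}$ consist of the Hermitian matrices with at most one positive and at most one negative eigenvalue. Put $\mathcal{A}(T)=(\operatorname{Tr}(A_jT))_{j=1}^m$, and let $P_{J\xi}^\perp$ be the orthogonal projection onto $(J\xi)^\perp$.

**Theorem 2.2** *For $A=\{A_j\}_{j=1}^m\subset H_n(\mathbb{C})$, the following conditions are equivalent.*

1. *$A$ is phase retrievable.*
2. *$\ker\mathcal{A}\cap S^{1,1}=\{0\}$.*
3. *For some $a_0>0$ and all $u,v\in\mathbb{C}^n$,*
$$
\sum_{j=1}^m\big(\Re(v^*A_ju)\big)^2\ge a_0\big[\|u\|^2\|v\|^2-(\Im\langle u,v\rangle)^2\big]=a_0\big\|[\![u,v]\!]\big\|_1^2.
$$
4. *For some $a_0>0$ and all $\xi\ne0$, we have $R(\xi)\ge a_0\|\xi\|^2P_{J\xi}^\perp$ as quadratic forms.*
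5. *$R(\xi)$ has rank $2n-1$ for all $\xi\ne0$.*

*When they hold, the largest admissible $a_0$ in (3) and (4) is $A_0^2$.*

*Proof* By the spectral theorem and the first step of the preceding proof, $S^{1,1}$ is exactly the set of matrices $xx^*-yy^*$. Thus (2) restates (1).

By (2.4), the inequality in (3) is the squared lower bound in (2.2), with $a_0$ in place of $A_0^2$, written in the variables $u=x+y$ and $v=x-y$. By (2.1) and $\eta^TJ\xi=-\Im\langle u,v\rangle$, condition (4) is the same inequality in real coordinates. Finally, since $R(t\xi)=t^2R(\xi)$ and the minimum defining $A_0$ is attained, (5) says that $A_0>0$. Theorem 2.1 now gives all the assertions. ∎

The bound for square roots, [14, Theorem 2.4], follows by factoring a difference of squares.

**Theorem 2.3** *Let $A$ be phase retrievable, with every $A_j$ positive semidefinite. Let $C=\max_j\|A_j\|$, and let $\lambda_1$ be the largest eigenvalue of $\sum_jA_j$. Then, for all $x,y\in\mathbb{C}^n$,*

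$$
\frac{A_0^2}{2C}\,d_1^2(x,y)\le\big\|\sqrt{M_A}(x)-\sqrt{M_A}(y)\big\|^2\le\lambda_1\,d_1^2(x,y).
$$

*Proof* Put $s=\|x\|^2+\|y\|^2$ and $t=2|\langle x,y\rangle|$. We may assume $s>0$. Then $d_1^2(x,y)=s-t$, and (2.4) gives $d_2^2(x,y)=s^2-t^2\ge s\,d_1^2(x,y)$. The numbers $p_j=\|A_j^{1/2}x\|$ and $q_j=\|A_j^{1/2}y\|$ satisfy $(p_j+q_j)^2\le2Cs$. Hence, by (2.2),

$$
A_0^2\,s\,d_1^2(x,y)\le\sum_{j=1}^m(p_j^2-q_j^2)^2\le2Cs\sum_{j=1}^m(p_j-q_j)^2,
$$

which is the lower bound. For $|\alpha|=1$, the triangle inequality gives

$$
\sum_{j=1}^m(p_j-q_j)^2\le\sum_{j=1}^m\|A_j^{1/2}(x-\alpha y)\|^2\le\lambda_1\|x-\alpha y\|^2.
$$

Minimizing over $\alpha$ proves the upper bound. ∎

### 2.2 Stability of GAPR

As in [9, 14], we lift the problem to $\mathbb{C}^{n+1}$. Append $b_j$ to $B_j$ as a last column, and set $\tilde A_j=(B_j,b_j)^*(B_j,b_j)$.

**Theorem 2.4** *Suppose that $\tilde A=\{\tilde A_j\}_{j=1}^m$ is phase retrievable in $\mathbb{C}^{n+1}$, and let $A_0,B_0,C,\lambda_1$ be the constants of Theorems 2.1 and 2.3 for $\tilde A$. Then $(B,b)$ is affine phase retrievable, and for all $x,y\in\mathbb{C}^n$,*

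$$
A_0^2\big(d_2^2(x,y)+4d^2(x,y)\big)\le\|M_{B,b}(x)-M_{B,b}(y)\|^2\le B_0^2\big(d_2^2(x,y)+4d^2(x,y)\big),
$$

$$
\frac{A_0^2}{2C}\,d_1^2(x,y)\le\big\|\sqrt{M_{B,b}}(x)-\sqrt{M_{B,b}}(y)\big\|^2\le\lambda_1\,d^2(x,y).
$$

*Proof* Let $\tilde x=(x,1)$ and $\tilde y=(y,1)$, so that $M_{B,b}(x)=M_{\tilde A}(\tilde x)$. Formula (2.4) gives

$$
d_2^2(\tilde x,\tilde y)=d_2^2(x,y)+4d^2(x,y).
$$

From $\|\tilde x-\alpha\tilde y\|^2=\|x-\alpha y\|^2+|1-\alpha|^2$ we get

$$
d_1(x,y)\le d_1(\tilde x,\tilde y)\le d(x,y).
$$

Theorems 2.1 and 2.3, applied to $\tilde x$ and $\tilde y$, give both pairs of inequalities. The first lower bound shows that $M_{B,b}$ is injective. ∎

In [14, Theorem 2.5], the family $\tilde A$ is assumed to be generic with $m\ge4n$. Wang and Xu [13, Theorem 4.3] proved that a generic family of at least $4N-4$ Hermitian $N\times N$ matrices with prescribed nonzero ranks is phase retrievable in $\mathbb{C}^N$. With $N=n+1$, this supplies our hypothesis, exactly as in [14]. Theorem 2.4 therefore contains that result, with $c_0=A_0^2$, $c_1=4B_0^2$, $C_0=A_0^2/(2C)$ and $C_1=\lambda_1$ in the notation used there.

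## References

1. Alharbi, W., Alshabhi, S., Freeman, D., Ghoreishi, D.: Locality and stability for phase retrieval (2022). arXiv:2210.03886
2. Balan, R.: Reconstruction of signals from magnitudes of redundant representations: the complex case. Found. Comput. Math. 16(3), 677–721 (2016)
3. Balan, R., Casazza, P., Edidin, D.: On signal reconstruction without phase. Appl. Comput. Harmon. Anal. 20(3), 345–356 (2006)
4. Balan, R., Dock, C.B.: Lipschitz analysis of generalized phase retrievable matrix frames (2021). arXiv:2109.14522
5. Bandeira, A.S., Cahill, J., Mixon, D.G., Nelson, A.A.: Saving phase: injectivity and stability for phase retrieval. Appl. Comput. Harmon. Anal. 37(1), 106–125 (2014)
6. Cahill, J., Casazza, P.G., Daubechies, I.: Phase retrieval in infinite-dimensional Hilbert spaces. Trans. Am. Math. Soc. Ser. B 3, 63–76 (2016)
7. Gao, B., Sun, Q., Wang, Y., Xu, Z.: Phase retrieval from the magnitudes of affine linear measurements. Adv. Appl. Math. 93, 121–141 (2018)
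8. Heinosaari, T., Mazzarella, L., Wolf, M.M.: Quantum tomography under prior information. Commun. Math. Phys. 318(2), 355–374 (2013)
9. Huang, M., Xu, Z.: Phase retrieval from the norms of affine transformations (2018). arXiv:1805.07899
10. Millane, R.P.: Phase retrieval in crystallography and optics. J. Opt. Soc. Am. A 7(3), 394–411 (1990)
11. Needell, D., Plan, Y., Szczepanski, T., Yılmaz, Ö.: Stable phase retrieval from operator measurements (2026). arXiv:2611.27085
12. Peng, H., Han, D., Huang, M.: The condition number in phase retrieval from intensity measurements (2025). arXiv:2506.22053
13. Wang, Y., Xu, Z.: Generalized phase retrieval: measurement number, matrix recovery and beyond. Appl. Comput. Harmon. Anal. 47(2), 423–446 (2019)
14. Zhuang, Z.: On stability of generalized (affine) phase retrieval in the complex case. J. Inequal. Appl. (2019)
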